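# The price of the triangle inequality for generic distances between point sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramon and Bruynooghe extended a metric on points to point sets by optimal matchings, and to weighted sets by network flows. Measures given by closed formulas are simpler, but the familiar ones are either far from these metrics or violate the triangle inequality.

We prove that this is unavoidable for generic measures, which are defined over all metric spaces and use only the weights and mutual distances of the given points. Consider sets of equal total weight with at most $n$ points. A formula of fixed aggregation depth $r\ge4$ can approximate both metrics within a factor $O(\log n)$. If the formula must itself be a metric, the best factor is $n^{\Theta(1)}$ for ordinary sets and $2^{\Theta(n)}$ for sets with arbitrary integer weights. The lower bounds come from a reduction that applies to every generic metric. If such a metric is within a factor $C\ge2$ of the flow metric on weighted sets, then, after calibration, one of its values gives the exact size of a maximum matching in any bipartite graph with at most $\sqrt{n/(8\ln C)}$ vertices on each side.

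## 1 Introduction

A distance between two sets is often needed only approximately, while the algorithms that use it rely on an exact triangle inequality. It is also convenient to have one recipe for every kind of point. We state this requirement for *weighted sets*, i.e. finite nonempty sets whose points carry positive integer weights. The *size* of a weighted set is its total weight. Throughout, we only compare sets of equal size.

**Definition 1 (generic metric).** *A generic measure $D$ assigns a real number $D(A,B)$ to every pair of weighted sets of equal size in every metric space. This number depends only on the weights and on the distances among the points of the two sets. We call $D$ a generic metric if, in every space, it is a metric on the sets of each given size.*

The matching metric and the netflow distance of Ramon and Bruynooghe [14] are generic metrics. Their evaluation requires solving an optimisation problem. We ask whether a simpler generic metric can replace them if a large error factor, or *distortion*, is accepted.

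We show that even a very rough generic metric must solve the optimisation problem accurately. We then consider formulas built from arbitrary functions and a bounded number of nested aggregations, such as sums, minima and medians. For every fixed depth $r\ge4$, the best distortion on sets with at most $n$ points is as follows. The constants in the lower bounds depend on $r$.

| | ordinary sets | weighted sets |
|---|---|---|
| triangle inequality not required | $O(\log n)$ | $O(\log n)$ |
| triangle inequality required | $n^{\Theta(1)}$ | $2^{\Theta(n)}$ |

The exponential lower bound uses exponentially large weights, which have $O(n)$ bits. The lower bounds concern recipes for all metric spaces, and we make no claim about measures designed for Euclidean space only.

Section 2 fixes the terminology and section 3 describes earlier work. The reduction is proved in section 4 and applied to formulas in section 5. Section 6 gives the upper bounds in the table. Section 7 draws consequences for iterative methods, and section 8 is a summary.

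## 2 Preliminaries

We write $\#S$ for the cardinality of $S$. All spaces $(X,d)$ have diameter at most a fixed constant $M>0$. A weighted set is a finitely supported function $A:X\to\mathbb N$, and $wx$ denotes the single point $x$ with weight $w$. For a pair $A,B$, the union of the supports is denoted by $V$.

Let $\mathcal W_n$ be the class of weighted sets with at most $n$ points, and let $\mathcal O_n$ be the subclass of *ordinary* sets, in which all weights are 1. A measure or metric *on* one of these classes need only be defined there, and it may depend on $n$.

**Definition 2 (netflow distance).** *For $A,B$ of equal size, $d^N(A,B)$ is the minimum of $\sum_{a,b}F(a,b)d(a,b)$ over all $F\ge0$ with $\sum_bF(a,b)=A(a)$ and $\sum_aF(a,b)=B(b)$.*

This is also called the earth mover's distance. It agrees with the netflow distance of [14], because leaving a unit of each set unmatched costs $M$ there and so never helps. On ordinary sets it is the matching metric $d^m$.

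**Definition 3 (distortion).** *A generic measure $D$ has distortion at most $C$ on a class if, after multiplication by a positive factor, it satisfies $d^N/C\le D\le d^N$ on that class in every space. The factor may depend on $n$ and on the size of the sets.*

**Definition 4 (formula).** *Terms contain variables ranging over $V$ and take values in arbitrary sets.*

- *$d(x,y)$, $A(x)$ and $B(x)$ are terms of depth 0.*
- *Any function of finitely many terms is a term. Its depth is the largest of their depths.*
- *If $\tau$ is a term of depth $i$, the multiset $\{\!\{\tau:x\in V\}\!\}$ is a term of depth $i+1$, in which $x$ is bound.*

*A formula is a real-valued term without free variables. A two-variable formula uses only two variable names, which may be bound repeatedly.*

Every formula is a generic measure. Its functions need not be continuous or computable.

For an $m\times m$ matrix $\kappa$, let $\mathrm{opt}(\kappa)$ be the minimum of $\sum_i\kappa_{i\pi(i)}$ over permutations $\pi$. We use the following classical facts (see [12, 17]).

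**Theorem 1.** *(a) The minimum in definition 2 is attained by an integer flow. It equals the maximum of $\sum_xf(x)(A(x)-B(x))$ over 1-Lipschitz functions $f$.*

*(b) If $\kappa$ is an integer matrix and $\pi$ is optimal, there are integers $u_i,v_k$ with $v_k-u_i\le\kappa_{ik}$ for all $i,k$, and with equality when $k=\pi(i)$.*

By (a), $d^N(A+P,B+P)=d^N(A,B)$ for every weighted set $P$.

## 3 Earlier measures and bounds

*Closed formulas.* The Hausdorff metric and the sum of minimal distances are two-variable formulas of depth 2. The first is determined by a single pair of points. The second violates the triangle inequality, as do the surjection and linking measures studied by Eiter and Mannila [5]. These examples motivated [14], but they leave open whether a better formula exists.

*Embeddings.* For a fixed finite space $X$, tree embeddings give a metric within $O(\log\#X)$ of $d^N$ [3, 7]. It depends on all of $X$, so it is not generic. Lower bounds such as that of Naor and Schechtman [13] concern approximating metrics that embed in $L_1$. We make no such geometric assumption.

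*Approximate evaluation.* Sinkhorn iterations [4] are a popular substitute for exact flows. The square root of the associated divergence violates the triangle inequality [11]. There are also time and query lower bounds for estimating $d^N$ [1, 15]. They hold whether or not the estimate is a metric, and so do not measure the cost of being one.

*Linear rigidity.* The closest predecessor of our reduction is a theorem of Holmes [9], explained and generalised by Melleray, Petrov and Vershik [12]. Over the Urysohn space, a norm on finitely supported signed measures of total mass zero that reproduces all distances between points exactly must be the transportation norm. From their proof we take the idea of realising a dual potential by additional points. Their hypotheses are linearity and exactness, whereas our metrics are nonlinear and may have very large distortion. To handle the distortion we pass through successive scales, in the spirit of James's blocking argument for $\ell_1$ [10].

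## 4 A reduction from optimal matchings

A heavy point can be moved by splitting it into $m$ lighter points and sending these through many copies of an assignment problem. If a metric underestimates that problem, the triangle inequality makes heavy points cheaper to move, per unit of weight, than light ones. When this happens on many successive scales, the distortion becomes large.

Fix integers $m\ge2$ and $q,h,L\ge1$. For $0\le j\le h$ put
$$w_j=m^{h-j},\qquad t_j=\frac{M}{3q}\,(4qL)^{-j}.$$

**Definition 5 (padding).** *The padding $P_j$ contains, for each $i=1,\dots,j$, exactly $m-1$ points of level $i$ and weight $w_i$. It is attached to a space $Y$ of diameter at most $3qt_j$ as follows. The points of $Y$ have level $\infty$. Two distinct points, not both in $Y$, are at distance $3qt_i$, where $i$ is the smaller of their levels.*

This gives a metric space. Indeed, in a triangle that meets $P_j$, the two sides at a vertex of smallest level are equal and the third is no longer. The size of $P_j$ is $m^h-w_j$, and $P_0$ is empty.

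**Definition 6 (encoding).** *Let $0\le j<h$ and $\kappa\in\{0,\dots,q\}^{m\times m}$. Take points $a_1,\dots,a_m,b_1,\dots,b_m$ with*
$$d(a_i,b_k)=(2q+\kappa_{ik})\,t_{j+1},$$
*and with all other distances between distinct points equal to $3qt_{j+1}$. Let $A_\kappa$ consist of the $a_i$ and $B_\kappa$ of the $b_k$, each with weight $w_{j+1}$. The encoding $E_j(\kappa)$ is the pair $(A_\kappa+P_j,\ B_\kappa+P_j)$.*

Each distance in the encoding depends on at most one entry of $\kappa$.

**Definition 7 (expansion).** *The expansion of a weighted set $A$ in $X$ is the ordinary set $\tilde A=\{(x,l):1\le l\le A(x)\}$ in $X\times\mathbb N$. The distance between $(x,l)$ and $(y,l')$ is $d(x,y)$ if $l=l'$, and $\max(d(x,y),t_h)$ otherwise.*

**Theorem 2.** *Let $D$ be a generic metric of distortion at most $C$, either*

*(a) on $\mathcal W_n$, where $n\ge(m-1)h+1$, or*

*(b) on $\mathcal O_n$, where $n\ge m^h$. In this case, replace the sets in $E_j(\kappa)$ by their expansions.*

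*Then there are $j<h$ and $\lambda>0$ such that for all $\kappa\in\{0,\dots,q\}^{m\times m}$,*
$$0\ \le\ 2qm+\mathrm{opt}(\kappa)-\lambda D(E_j(\kappa))\ \le\ qm\left(\frac{4\ln C}{h}+\frac{6C}{L}\right).\tag{1}$$
*The numbers $j$ and $\lambda$ are determined by $h+1$ values of $D$ that do not involve $\kappa$.*

We first treat case (a). Scale $D$ so that $d^N/C\le D\le d^N$ on sets of size $m^h$. For sets of size $w_j$ in a space of diameter at most $3qt_j$, put
$$D_j(A,B)=D(A+P_j,B+P_j).$$
We use $D_j$ on sets with at most $m$ points when $j<h$, and on single points when $j=h$. The padded sets then belong to $\mathcal W_n$. Hence $D_j$ is generic, satisfies the triangle inequality, and lies between $d^N/C$ and $d^N$. Taking $d(x,y)=t_j$, define
$$c_j=\frac{D_j(w_jx,w_jy)}{w_jt_j}\in[1/C,\,1].$$

For the next two lemmas fix $j<h$, and write $\delta=D_j/(w_{j+1}t_{j+1})$. We measure lengths in units of $t_{j+1}$, so spaces of diameter up to $12q^2L$ are allowed. All $m$-point sets carry weight $w_{j+1}$ on each point. We renumber the $b_k$ so that the identity permutation is optimal for $\kappa$.

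A *step* is a pair $S\cup\{x\}$, $S\cup\{y\}$ of $m$-point sets such that $d(x,y)=1$ and all other distances between distinct points of $S\cup\{x,y\}$ equal $3q$. In a step, $S+P_j$ is a copy of the padding $P_{j+1}$ attached to $\{x,y\}$. Since $D$ is generic,
$$\delta(S\cup\{x\},S\cup\{y\})=c_{j+1}.\tag{2}$$

**Lemma 1.** $\delta(A_\kappa,B_\kappa)\le c_{j+1}\,(2qm+\mathrm{opt}(\kappa))$.

PROOF: Form the complete graph on the $2m$ points, with their distances as edge lengths. Subdivide each edge $a_ib_i$ into a *track* of $2q+\kappa_{ii}$ unit edges. Give the vertices the shortest path metric truncated at $3q$. This preserves the original distances.

Move the points of $A_\kappa$ along their tracks, one point and one edge at a time. In a first phase advance every point by $q$ edges. In a second phase complete the journeys. There are $2qm+\mathrm{opt}(\kappa)$ moves. By (2) and the triangle inequality, it suffices to show that each move is a step.

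Let $x,y$ lie on different tracks and occur in the same move. In the first phase both are at least $q$ edges from the $b$-ends of their tracks. In the second phase both are at least $q$ edges from the $a$-ends.

A path from $x$ to $y$ first leaves the track of $x$ at an end $e$, and last enters the track of $y$ at an end $e'$. If $e,e'$ are of the same kind, then $d(e,e')=3q$. Otherwise $d(e,e')\ge2q$, and either the part before $e$ or the part after $e'$ has length at least $q$. In both cases the path has length at least $3q$, so $d(x,y)=3q$. □

**Lemma 2.** $4qm\,c_j\le\delta(A_\kappa,B_\kappa)+c_{j+1}\,(2qm-\mathrm{opt}(\kappa))+6qm/L$.

PROOF: Take $u_i,v_k$ from theorem 1(b), shifted so that $\min_iu_i=0$. The inequalities for an index with $u_i=0$ give $v_k\le q$. Since $v_k=u_k+\kappa_{kk}$, all these numbers lie in $[0,q]$.

We build a graph with a height function $f$. It has vertices $a_i^p$ for $0\le p\le L$ and $b_i^p$ for $0\le p<L$, with
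$$f(a_i^p)=4qp+u_i,\qquad f(b_i^p)=4qp+2q+v_i.$$
Join $a_i^p$ to $b_k^p$ by a *long edge* of length $2q+\kappa_{ik}$. For $p\ge1$, join $b_i^{p-1}$ to $a_i^p$ by a track of $2q-\kappa_{ii}$ unit edges. This number is the difference in height of the two ends, so we can let $f$ increase by 1 along each unit edge. These $m$ tracks form layer $p$. Layer 0 consists of the one-vertex tracks $a_i^0$. Finally, add isolated vertices $x,y$ with $f(x)=0$ and $f(y)=4qL$.

Let $g$ be the shortest path distance, with value $\infty$ between different components. Put
$$d(z,z')=\max\bigl(\min(g(z,z'),3q),\ |f(z)-f(z')|\bigr).$$
This is the maximum of a metric and a pseudometric, hence a metric. Its diameter is at most $4qL+q\le12q^2L$. It has three further properties.

1. *Points on different tracks of one layer are at distance $3q$.* Long edges join consecutive layers, so a path between such points uses at least two of them and has length at least $4q$. Moreover, the heights in layer $p$ lie in $[4qp-2q,\,4qp+q]$.
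2. *$d(a_i^p,b_k^p)=2q+\kappa_{ik}$.* Only one long edge joins the tracks of these points, and paths with two long edges have length at least $4q$. So $g(a_i^p,b_k^p)=2q+\kappa_{ik}\le3q$. The difference in height is $2q+v_k-u_i\in[q,\,2q+\kappa_{ik}]$.
3. *$d(x,a_i^0)=d(a_i^L,y)=3q$ and $d(x,y)=4qL$.* This is immediate from the definition.

Let $A^p=\{a_i^p:1\le i\le m\}$ and $B^p=\{b_i^p:1\le i\le m\}$. Apply the triangle inequality to the chain
$$w_jx,\ A^0,\ B^0,\ A^1,\ \dots,\ B^{L-1},\ A^L,\ w_jy.$$
Since $4qL$ units equal $t_j$, the ends of the chain are at $\delta$-distance $4qLm\,c_j$. The first and last links cost at most $3qm$ each, by property 3 and $D_j\le d^N$.

By properties 1 and 2, each pair $(A^p,B^p)$ is a copy of $(A_\kappa,B_\kappa)$. By property 1, moving along the tracks turns $B^p$ into $A^{p+1}$ in $2qm-\mathrm{opt}(\kappa)$ steps. Therefore
$$4qLm\,c_j\le6qm+L\,\delta(A_\kappa,B_\kappa)+L\,c_{j+1}(2qm-\mathrm{opt}(\kappa)).$$
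Dividing by $L$ gives the lemma. □

PROOF of theorem 2: In case (a), choose $j<h$ to maximise $c_j/c_{j+1}$. The product of these $h$ ratios is $c_0/c_h\ge1/C$. Hence
$$c_j/c_{j+1}\ge C^{-1/h}\ge1-(\ln C)/h.$$
Put $\lambda=1/(c_{j+1}w_{j+1}t_{j+1})$, so that $\lambda D(E_j(\kappa))=\delta(A_\kappa,B_\kappa)/c_{j+1}$. Lemma 1 is the left inequality of (1). Lemma 2 gives
$$2qm+\mathrm{opt}(\kappa)-\lambda D(E_j(\kappa))\le4qm\left(1-\frac{c_j}{c_{j+1}}\right)+\frac{6qm}{Lc_{j+1}},$$
and the right inequality follows because $c_{j+1}\ge1/C$.

This argument used only sets of size $m^h$, in spaces whose nonzero distances are at least $t_h$. For such sets $d^N(\tilde A,\tilde B)=d^N(A,B)$. Indeed, once the common points of $\tilde A$ and $\tilde B$ are cancelled, every remaining pair $(x,l)\in\tilde A$, $(y,l')\in\tilde B$ has $x\ne y$ and is at distance $d(x,y)$. In case (b), the measure $(A,B)\mapsto D(\tilde A,\tilde B)$ therefore has all the properties that were used. □

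**Corollary 1.** *Let $D$ be a generic metric of distortion at most $C$, where $C\ge2$. Let $G$ be a bipartite graph with $m\ge2$ vertices on each side. After a calibration independent of $G$, one value of $D$ determines the size of a maximum matching of $G$*

- *exactly, if $D$ is given on $\mathcal W_n$ and $n\ge8m^2\ln C$;*
- *within $\varepsilon m$, if $D$ is given on $\mathcal O_n$ and $n\ge m^{\lceil8(\ln C)/\varepsilon\rceil}$.*

PROOF: Take $q=1$, and let $\kappa$ be 0 on the edges of $G$ and 1 elsewhere. A maximum matching has size $m-\mathrm{opt}(\kappa)$.

For the first claim take $h=\lceil8m\ln C\rceil$ and $L=\lceil13mC\rceil$. Then $(m-1)h+1\le8m^2\ln C$, and the error in (1) is less than 1. The matching size is thus $3m-\lceil\lambda D(E_j(\kappa))\rceil$. For the second claim take $h=\lceil8(\ln C)/\varepsilon\rceil$ and $L=\lceil12C/\varepsilon\rceil$. □

In the first case the weights, and the distances divided by $M$, are rational numbers whose lengths are polynomial in $n$. Even distortion $2^{n^{1-\varepsilon}}$ forces exact matching on graphs with $\Omega(n^{\varepsilon/2})$ vertices.

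## 5 Formulas of bounded depth

A shallow formula cannot tell whether a long path has an even number of vertices. The proof below is the standard locality argument of finite model theory [6, 8], applied to our encoding.

**Lemma 3.** *Let $r\ge1$, $q=1$ and $m=3^{r-1}+1$. There are $\kappa,\kappa'\in\{0,1\}^{m\times m}$ with $\mathrm{opt}(\kappa)=0$ and $\mathrm{opt}(\kappa')=1$ such that, for all $h,L,j$, every formula of depth at most $r$ has the same value on $E_j(\kappa)$ and $E_j(\kappa')$. The same holds for their expansions. For two-variable formulas one can take $m=2r$.*

PROOF: Note that $m$ is even. Let $G$ consist of two paths with $m$ vertices each. Let $G'$ consist of paths with $m-1$ and $m+1$ vertices. Colour each path alternately $a$ and $b$, starting the short path of $G'$ with $a$ and the long one with $b$. Both graphs have $m$ vertices of each colour. Their maximum matchings have sizes $m$ and $m-1$. Let $\kappa,\kappa'$ be 0 on their edges and 1 elsewhere.

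The *$\rho$-type* of a tuple of vertices is the isomorphism type of the coloured subgraph induced by the vertices within $\rho$ edges of it, with the tuple marked. We claim:

(∗) For $\rho\le m/2-1$, the graphs $G$ and $G'$ have equally many vertices of each $\rho$-type.

Indeed, every vertex is at least $m/2-1$ edges from the farther end of its path. So its type is determined by its colour and by its distance to the nearer end, truncated at $\rho$. For each distance below $\rho$, both graphs have two vertices of each colour. The remaining counts then agree as well.

Put $\rho_i=(3^i-1)/2$. Call assignments of variables in the two encodings *$i$-similar* if they send the same variables to the padding, agree on those variables, and send the others to tuples $\bar u,\bar u'$ of the same $\rho_i$-type. Similarity is preserved when variables are dropped or $i$ is decreased. We show by induction on terms that, for $i\le r$, a term of depth at most $i$ has equal values under $i$-similar assignments.

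For terms $d(x,y)$, $A(x)$ and $B(x)$ this holds because the 0-type records colours, equalities and adjacencies. Applying a function preserves equality of values.

For a multiset term of depth at most $i+1\le r$, put $\rho=\rho_i\le m/2-1$. We are given an isomorphism between the neighbourhoods of $\bar u$ and $\bar u'$ of radius $\rho_{i+1}=3\rho+1$. Let $\pi$ be its restriction to the vertices within $2\rho+1$ edges of $\bar u$. It preserves the $\rho$-types of these vertices. By (∗), it extends to a bijection from $G$ to $G'$ that preserves $\rho$-types.

For every vertex $v$, the tuples $(\bar u,v)$ and $(\bar u',\pi(v))$ now have the same $\rho$-type. For $v$ within $2\rho+1$ edges of $\bar u$, the given isomorphism shows this. For other $v$, the $\rho$-neighbourhoods of $v$ and $\bar u$ are disjoint and nonadjacent, and likewise in $G'$. Extend $\pi$ by the identity on the padding. The induction hypothesis then shows that the two multisets are equal.

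For two-variable formulas, require instead that $\bar u,\bar u'$ have the same 0-type and that corresponding entries have the same $i$-type. A multiset term has at most one free variable. If its value is a vertex $u$, use the isomorphism of $(i+1)$-neighbourhoods on $u$ and its neighbours. Match all remaining vertices by $i$-type. This is possible by (∗), since $i\le r-1=m/2-1$.

For expansions, require also that corresponding points have equal second coordinates, and use the bijection $(v,l)\mapsto(\pi(v),l)$. In every case the empty assignments are $r$-similar, which proves the lemma. □

**Theorem 3.** *Let $D$ be a formula of depth $r\ge1$. Put $m=3^{r-1}+1$, or $m=2r$ if $D$ has two variables.*

*(a) If $D$ is a generic metric on $\mathcal W_n$, its distortion is at least $\exp\bigl(\frac1{4m}\lfloor\frac{n-1}{m-1}\rfloor\bigr)$.*

*(b) If $D$ is a generic metric on $\mathcal O_n$, its distortion is at least $\exp\bigl(\frac1{4m}\lfloor\log_mn\rfloor\bigr)$.*

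PROOF: Let $h$ be the integer part appearing in the statement. We may assume that $h\ge1$ and that the distortion is at most a finite $C$. Apply theorem 2 with $q=1$ to the matrices of lemma 3. The two values of $D$ are equal, while the optima differ by 1. Hence $m(4(\ln C)/h+6C/L)\ge1$. This holds for every $L$, so $\ln C\ge h/(4m)$. □

## 6 Upper bounds

We first show that the triangle inequality is responsible for theorem 3. We then show that its exponential and polynomial rates of growth are both attained. Throughout, $\sigma=A-B$.

### 6.1 Without the triangle inequality

The following construction is a variant of known multiscale routing schemes [16], with the ball-growing estimate of [7]. What matters here is that it is a formula.

**Theorem 4.** *There is a symmetric formula $S$ of depth 4 with $d^N\le S\le(18+36\ln(2n))\,d^N$ on $\mathcal W_n$.*

PROOF: Let $U_t(x,\cdot)$ be the uniform distribution on the closed ball of radius $t$ around $x$ in $V$. For $i\in\mathbb Z$ put
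$$T_i=2^{-i}\int_{2^i}^{2^{i+1}}U_t\,dt,\qquad F_i(u,v)=\sum_x\sigma(x)\,T_i(x,u)\,T_{i+1}(x,v),$$
and let $S=\sum_i\sum_{u,v}d(u,v)|F_i(u,v)|$. The sequence $(T_i(x,u))_i$ is a term of depth 1, and $(F_i(u,v))_i$ has depth 2. So $S$ has depth 4.

For very negative $i$ the matrix $T_i$ is the identity, and for large $i$ its rows are equal. Thus only finitely many $i$ contribute to $S$. For every $f$, the sum $\sum_i\sum_{u,v}F_i(u,v)(f(u)-f(v))$ telescopes to $\sum_x\sigma(x)f(x)$. Theorem 1(a) gives $d^N\le S$.

For fixed $V$, the value $S$ is a seminorm of $\sigma$. For the upper bound it is therefore enough to consider one unit moved from $x$ to $y$. Put $e=d(x,y)$ and $e_i=\|T_i(x,\cdot)-T_i(y,\cdot)\|_1$. Then $\|F_i\|_1\le e_i+e_{i+1}$, and $F_i(u,v)=0$ unless $d(u,v)\le6\cdot2^i$. Hence
$$S\le9\sum_i2^ie_i\le9\int_0^\infty\|U_t(x,\cdot)-U_t(y,\cdot)\|_1\,dt.$$
Let $b(t)$ be the cardinality of the ball of radius $t$ around $x$. For $t\ge e$, the integrand is at most
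$$2\bigl(1-b(t-e)/b(t+e)\bigr)\le2\ln b(t+e)-2\ln b(t-e).$$
The integral is consequently at most $2e+4e\ln\#V$. □

### 6.2 Weighted sets

For a set $A$ of size $Q$ and $0<s\le Q$, let $R^A_s(z)$ be the least radius of a closed ball around $z$ that contains weight at least $s$ of $A$. We have
$$|R^A_s(z)-R^A_s(z')|\le d(z,z'),\qquad\int_0^Q|R^A_s(z)-R^B_s(z)|\,ds\le d^N(A,B).\tag{3}$$
For the second inequality, pair the units of $A$ and $B$ by an optimal integer flow. Their lists of distances to $z$ differ by at most $d^N(A,B)$ in $\ell_1$, and sorting both lists does not increase this difference.

The functions $\Phi$ below resemble the power distances of [2]. An additional penalty ensures that very light points can be ignored.

**Theorem 5.** *For every $n$ there is a two-variable formula of depth 3 that is a generic metric on $\mathcal W_n$ with distortion at most $48n^3\,144^n$.*

PROOF: Consider sets of size $Q$, and integers $u\ge0$, $\beta\ge1$ with $u+\beta\le Q$. Put $\gamma=\beta/n$ and $\theta=4^{-n}\gamma$. For $z,a\in X$ define
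$$\phi^A(z,a)=\beta\,d(z,a)+\int_u^{u+\beta}R^A_s(a)\,ds+2\beta\gamma\int_\theta^\gamma\frac{R^A_s(a)}{s^2}\,ds.$$
Let $\Phi^A(z)$ be the minimum of $\phi^A(z,a)$ over the points $a$ of $A$, and let
$$D(A,B)=\max_{u,\beta}\ \max_{z\in V}\ |\Phi^A(z)-\Phi^B(z)|.$$
The radii, the minimum and the maximum over $z$ each take one aggregation. So $D$ is a two-variable formula of depth 3.

*Triangle inequality.* Let $z\in X$, and let $a$ attain $\Phi^A(z)$. Then $\Phi^A(z)\ge\beta d(z,a)+\Phi^A(a)$, while $\Phi^B(z)\le\beta d(z,a)+\Phi^B(a)$. Thus $\Phi^B-\Phi^A$ is no larger at $z$ than at $a\in V$. The same holds with $A,B$ exchanged. The maximum over $V$ is therefore the supremum over $X$, and the triangle inequality follows.

*The minimum is attained at a point of weight at least $\theta$.* Let $a$ be any point of $A$. List the points of $A$ by increasing distance from $a$, and form the partial sums of their weights. At most $n-1$ of these sums are below $\gamma$. So one of the $n$ intervals $(4^k\theta,4^{k+1}\theta)$, $0\le k<n$, contains none of them. Call it $(p,4p)$.

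The point $a'$ at which the sums first reach $4p$ has weight at least $3p$. Put $\ell=d(a,a')$. We have $R^A_s(a')=0$ for $s\le3p$, and $R^A_s(a)\ge\ell$ for $s>p$. By (3), replacing $a$ by $a'$ changes the last term of $\phi^A$ by at most
$$2\beta\gamma\ell\left(-\int_p^{3p}\frac{ds}{s^2}+\int_{3p}^\infty\frac{ds}{s^2}\right)=-\frac{2\beta\gamma\ell}{3p}\le-2\beta\ell.$$
The first two terms grow by at most $2\beta\ell$ together. Hence $\phi^A(z,a')\le\phi^A(z,a)$.

*Upper bound.* Put $e=d^N(A,B)$, and let $a$ attain $\Phi^A(z)$ and have weight at least $\theta$. Some point $b$ of $B$ has $d(a,b)\le e/\theta$. By (3), replacing $a$ by $b$ and then $A$ by $B$ increases $\phi$ by at most
$$2\beta(1+4^n)\frac e\theta+\left(1+\frac{2\beta\gamma}{\theta^2}\right)e\le6n\,16^ne.$$
By symmetry, $D\le6n\,16^nd^N$.

*Lower bound.* Let $K$ be a nonempty proper subset of $V$, with diameter at most $g/2$ and at distance at least $g$ from $V\setminus K$. We claim that
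$$g\,|\sigma(K)|\le2D(A,B).\tag{4}$$
By symmetry assume $\sigma(K)>0$, and take $\beta=\sigma(K)$ and $u=B(K)$. The heaviest point $z$ of $A$ in $K$ has weight at least $\gamma$. So the last term of $\phi^A(z,z)$ vanishes, and $\Phi^A(z)\le\beta g/2$. On the other hand, $\phi^B(z,b)\ge\beta g$ for every point $b$ of $B$. This follows from the first term if $b\notin K$, and from the second if $b\in K$. This proves (4).

Put $v=\#V\le2n$. Take a minimum spanning tree of $V$ with edge lengths $\ell_1\le\dots\le\ell_{v-1}$, and write $\Lambda_i=\ell_1+\dots+\ell_i$. We route $\sigma$ along this tree.

For edge $k$, let $i<k$ be the largest index with $\ell_{i+1}\ge2\Lambda_i$. It exists because $\Lambda_0=0$. By maximality,
$$\ell_k\le\Lambda_k\le3^{k-i-1}\Lambda_{i+1}\le3^v\ell_{i+1}.$$
The components formed by the first $i$ edges have diameter at most $\Lambda_i$ and mutual distance at least $\ell_{i+1}$. So (4) applies to them with $g=\ell_{i+1}$. Each side of edge $k$ is a union of these components, so the edge carries at most $2vD(A,B)/\ell_{i+1}$ units. Summing over the edges gives $d^N\le2v^23^vD\le8n^2\,9^nD$.

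In particular $D(A,B)=0$ only if $A=B$. The two bounds together give the stated distortion. □

### 6.3 Ordinary sets

**Theorem 6.** *There is a two-variable formula of depth 4 that is a generic metric on $\mathcal O_n$ with distortion at most $16n^4$.*

PROOF: Let $\#A=Q\le n$. For $a\in A$ and $1\le k,l\le Q$, let $\psi^A_{kl}(a)$ be the $l$-th smallest of the numbers $\max(d(a,y),R^A_k(y))$, $y\in A$. Represent $A$ by the set of pairs $(a,\psi^A(a))$ in $X\times\mathbb R^{Q^2}$, with the maximum metric. Let $H(A,B)$ be the Hausdorff distance between the representations. This is a generic metric and a two-variable formula of depth 4.

An optimal matching moves each point by at most $d^m(A,B)$. It changes every distance, and hence every $\psi_{kl}$, by at most twice that amount. So $H\le2d^m$.

Conversely, let $e=H(A,B)>0$. There are fewer than $2n^2$ positive distances in $V$. Hence there is an odd multiple $t<4n^2e$ of $e$ such that no distance lies in $(t-e,t+e]$. Call two points of $V$ neighbours if their distance is at most $t$, so that each point is its own neighbour. Let $\deg_A(y)$ be the number of neighbours of $y$ in $A$. Let $N^A_k(z)$ count the neighbours $y\in A$ of $z$ with $\deg_A(y)\ge k$. For $z\in A$, this is the number of $l$ with $\psi^A_{kl}(z)\le t$.

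Every $z\in A$ has a partner $z'\in B$ whose representation is within $e$ of its own. All the numbers $\psi_{kl}$ are distances in $V$. By the choice of $t$, it follows that $N^A_k(z)=N^B_k(z')$, and that $z,z'$ have the same neighbours. Together with the symmetric argument, this gives $N^A_k(z)=N^B_k(z)$ for all $z\in V$ and all $k$.

For $k=1$ we obtain $\deg_A=\deg_B$. Write $\deg$ for this positive function. The equalities for all $k$ then give
$$\sum_{y\in A,\ d(y,z)\le t}\frac1{\deg y}=\sum_{y\in B,\ d(y,z)\le t}\frac1{\deg y}.$$
Let $K$ be a component of the neighbour graph, and sum this identity over $z\in A\cap K$. The result is $\#(A\cap K)=\#(B\cap K)$. We can therefore match $A$ to $B$ within components. These have diameter at most $2nt$, so $d^m(A,B)\le2n^2t\le8n^4e$. □

## 7 Applications

*Iterative methods.* Consider a method in which every point holds a state, initially determined by its weights. In each round, a point updates its state from the multiset of states of, and distances to, all points. The output is an aggregate of the final states. With $k$ rounds this is a two-variable formula of depth $k+1$. Examples are truncated Sinkhorn iterations, with or without debiasing, and message passing networks whose inputs are the distances and weights.

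Suppose that such a method computes a generic metric. By theorem 3, polynomial distortion on $\mathcal W_n$ requires $k=\Omega(\sqrt{n/\log n})$ rounds. Constant distortion on $\mathcal O_n$ requires $k=\Omega(\log n/\log\log n)$ rounds. These bounds hold for all state sizes, update rules and final transformations of the output.

*The normalised metric.* For $M=1$ and sets of equal cardinality $Q$, the normalised metric of [14] is $2d^m/(d^m+Q)$. It lies between $d^m/Q$ and $2d^m/Q$. Our results on ordinary sets therefore also apply to approximations of this metric, with the distortion changed by a factor of at most 2.

## 8 Summary

We have shown that a generic metric which approximates the netflow distance on weighted $n$-point sets, even within a factor $2^{n^{1-\varepsilon}}$, computes exact maximum matching sizes on graphs of polynomially related size. On ordinary sets, constant distortion forces arbitrarily accurate estimates of these sizes. In this sense the matchings in the construction of Ramon and Bruynooghe cannot be avoided.

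For formulas of fixed depth at least 4, the triangle inequality raises the best distortion from $O(\log n)$ to $n^{\Theta(1)}$ on ordinary sets and to $2^{\Theta(n)}$ on weighted sets. The constants in our lower and upper exponents are far apart, and their exact dependence on the depth remains open.
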